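# Keeping All the Twins: Disjoint Submodular Maximization over a Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $\ell\ge2$ disjoint independent sets of a matroid so as to maximize their total value under a non-negative, possibly non-monotone submodular function. Local search for two matroids gives the ratio $\frac14-\epsilon$, or $\frac12-\epsilon$ if the function is monotone. We show that on base-orderable matroids the optimal ratio in the value oracle model is exactly
$$\rho_\ell=\frac{\ell}{\ell-1}\left(e^{-1/\ell}-e^{-1}\right).$$
For arbitrary matroids, we give an algorithm with ratio $1-\frac1e-\mathcal O(\ell^{-1/2})$, which is asymptotically optimal and is at least $\frac{15}{32}-\epsilon$ for every $\ell$. Our main tool is a rounding theorem for allocations with one matroid per agent. If all fractional shares are at most $\eta$, then scaling them down by a factor $1+\sqrt{2\eta}$ suffices to round them to disjoint independent sets while preserving every submodular value. As a byproduct, the ratio $1-\frac1e-\mathcal O(\ell^{-1/2})$ also holds for matroid-constrained submodular welfare whenever the agents come in groups of $\ell$ identical copies.

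## 1 Introduction

For a non-monotone submodular function, one early greedy choice can destroy the value of all later choices. A successful remedy is to grow several disjoint solutions at once, so that a harmful element can enter only one of them.

The TwinGreedy algorithm of Han, Cao, Cui and Wu [1] applies this remedy to a matroid constraint. It builds two disjoint independent sets, the "twin sets", and returns the better one. Its analysis, however, bounds their *sum*: $f(S_1)+f(S_2)$ is at least half the value of the best independent set. This suggests a question. **If we keep all the twins and compare them with the best family of disjoint independent sets, how well can we do?** We call the problem
$$\max\Big\{\sum\nolimits_{i=1}^{\ell}f(S_i):\ S_1,\dots,S_\ell\text{ are pairwise disjoint and independent}\Big\}$$
*disjoint submodular maximization* (DSM). It arises, for instance, when one selects $\ell$ monitoring teams with no common member, each subject to the same diversity quotas.

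For $\ell=2$, the bound of [1] gives the ratio $1/4$. For general $\ell$, DSM is a submodular maximization problem over two matroids, so the local search of Lee, Sviridenko and Vondrák [4] gives $1/4-\epsilon$, or $1/2-\epsilon$ for monotone functions. No efficient algorithm for arbitrary pairs of matroids and non-monotone functions can reach $0.471$, since this is already impossible for one matroid [7, 10].

In this paper, we show that DSM admits better ratios than the single-set problem. Our algorithm TwinSwap (Alg. 1) achieves $\rho_\ell-\epsilon$ on base-orderable matroids, which include uniform, partition, laminar and transversal matroids. We prove that $\rho_\ell+\epsilon$ requires exponentially many queries, for every $\ell\ge2$ and even on uniform matroids. Our second algorithm, TwinRelay (Alg. 2), handles every matroid. Its ratio exceeds $0.473$ for all $\ell\ge3$ and tends to the optimal limit $1-1/e$. For general matroids and fixed $\ell$, a gap between our bounds remains. Table 1 summarizes the results.

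**Table 1: Ratios for non-monotone DSM, omitting $\epsilon$. Decimals are truncated.**

| Result | Matroids | $\ell=2$ | $\ell=3$ | $\ell=100$ | $\ell\to\infty$ |
|---|---|---|---|---|---|
| TwinGreedy [1] | all | $1/4$ | – | – | – |
| Local search [4] | all | $1/4$ | $1/4$ | $1/4$ | $1/4$ |
| TwinSwap (Theorem 1) | base-orderable | $0.477$ | $0.522$ | $0.628$ | $1-1/e$ |
| TwinRelay (Theorem 3) | all | $15/32$ | $0.475$ | $0.582$ | $1-1/e$ |
| Hardness (Theorem 4) | uniform | $0.477$ | $0.522$ | $0.628$ | $1-1/e$ |

The main algorithmic difficulty is rounding. One fractional point must be turned into $\ell$ *disjoint* independent sets, each as valuable as an independent sample from that point. Rounding the sets separately and deleting collisions loses a constant fraction of the elements. We instead run a random walk on feasible families. In one step, an element enters a set and evicts a second element, which enters another set, and so on. We arrange these "relays" so that none visits a set twice, while almost every eviction is followed by an insertion. Each set then sees only single exchanges, and single exchanges at the right rates preserve submodular value.

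### 1.1 Related Work

Disjoint greedy solutions are also used by Kuhnle [2] and by Feldman, Harshaw and Karbasi [3], in order to find one good set. For one set under a matroid constraint, the ratio $0.401$ [6] was recently improved to $4/9-\epsilon$ [7]. Oveis Gharan and Vondrák [8] proved hardness at $\rho_2\approx0.4773$, and Qi [9] extended it to cardinality constraints. This bound has since been lowered to $8/17$ [10] and about $0.4704$ [7]; see also [11].

Two earlier results are closest to ours. Feldman [5] found the optimal ratio $1-(1-1/\ell)^{\ell-1}$ for welfare maximization with $\ell$ identical non-negative submodular utilities and no constraint on the bundles. Feldman and Kuhnle [13] showed that the measured continuous greedy algorithm [12] attains $\rho_2$ on a large family of single-set instances. To our knowledge, the observation that this algorithm benefits from disjoint optimal solutions is theirs. Our fractional step (Lemma 1) is that observation, and we claim no novelty for it. Our contributions are the roundings into disjoint sets and the matching hardness for all $\ell$. For $\ell=2$, our hard instance is the one from [8, 9].

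Our roundings use the convexity property behind swap rounding [15]. Single exchanges at Poisson times appear in the maximization algorithm of [17]. Cutting exchange paths into pieces of bounded length is an idea from [4, 16]. Those pieces may change one set in many places, which we must avoid. For small $\ell$ we use independent sampling followed by conflict resolution, as is standard for assignment problems [18]. Nearly optimal colorings of matroid intersections with many colors are studied in [19].

## 2 Preliminaries

Let $\mathcal N$ be a ground set of size $n$, let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be submodular, and let $(\mathcal N,\mathcal I)$ be a matroid. They are given by value and independence oracles. We delete all loops and denote the optimum of DSM by $\mathrm{OPT}$. Our algorithms are randomized, and their ratios hold in expectation. "Efficient" means expected time polynomial in $n$, $\ell$ and $1/\epsilon$, with unit-cost real arithmetic. We write $[k]=\{1,\dots,k\}$, and write $S+v$ and $S-u$ for insertion and deletion.

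A matroid is *base-orderable* if any two bases $A,B$ admit a bijection $\sigma:A\setminus B\to B\setminus A$ such that $A-u+\sigma(u)$ and $B-\sigma(u)+u$ are bases for all $u\in A\setminus B$. In any matroid, the unions of $\ell$ independent sets form the *union matroid*. One can efficiently test membership in it and split a member into $\ell$ independent sets [20, Ch. 42].

For $x\in[0,1]^{\mathcal N}$, let $R(x)$ contain each $u$ independently with probability $x_u$. The multilinear extension of a set function $g$ is $G(x)=\mathbb E\,g(R(x))$, and that of $f$ is $F$. If $g$ is submodular, then $\partial_u\partial_vG\le0$. Scalar functions act on vectors coordinatewise. We use three known facts.

**Fact 1** ([12]). For all $x\in[0,1]^{\mathcal N}$ and $O\subseteq\mathcal N$, we have $F(x\vee\mathbf 1_O)\ge(1-\|x\|_\infty)f(O)$.

**Fact 2** (swap rounding [15]). Given $y$ as a convex combination of independent sets of a matroid, one can sample in polynomial time an independent set $U$ such that $\mathbb E\,g(U)\ge G(y)$ for every submodular $g$.

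**Fact 3** ([20, Cor. 39.12a]). For independent sets $A,B$, there is a map $\pi:B\setminus A\to(A\setminus B)\cup\{\bot\}$ such that $A-\pi(v)+v$ is independent for all $v$, and each element of $A\setminus B$ has at most one preimage. Deleting $\bot$ has no effect.

Fact 3 is usually stated for bases. For the form above, extend $A,B$ to bases $A',B'$, and put $\pi(v)=\bot$ if $v\in A'$ or if the partner of $v$ lies outside $A$. Both $\pi$ and $\sigma$ can be found by bipartite matching.

For $s\in[0,1]$, define
$$\rho_\ell(s)=\frac{\ell}{\ell-1}\left(e^{-s/\ell}-e^{-s}\right)=\int_0^se^{t-s}e^{-t/\ell}\,dt.\tag{1}$$
This function is non-decreasing in both $\ell$ and $s$, and $\rho_\ell(1)=\rho_\ell$. Both of our algorithms begin with the following fractional step, which is proved in Appendix A.

**Lemma 1.** *Let $\mathcal F$ be a family of $\ell$-tuples of pairwise disjoint sets that contains $(\{u\},\emptyset,\dots,\emptyset)$ for all $u\in\mathcal N$. Suppose that for any element weights, a tuple of $\mathcal F$ with maximum total weight can be found efficiently. Given $s\in(0,1]$ and $\epsilon\in(0,1)$, one can efficiently find tuples $Z^1,\dots,Z^T\in\mathcal F$ such that*
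$$y=\frac1{\ell T}\sum_{k=1}^T\sum_{i=1}^\ell\mathbf 1_{Z^k_i}\quad\text{satisfies}\quad \ell\cdot\mathbb E\,F(1-e^{-sy})\ge(\rho_\ell(s)-\epsilon)\max_{O\in\mathcal F}\sum_if(O_i).$$
*If $f$ is monotone, $\rho_\ell(s)$ can be replaced by $1-e^{-s}$.*

For DSM, $\mathcal F$ is the family of feasible tuples, and weights are maximized greedily in the union matroid. Note that $y\le1/\ell$ in every coordinate. The next definition states what we need from a rounding.

**Definition 1.** A random set $S$ *$\epsilon$-dominates* $z\in[0,1]^{\mathcal N}$ if $\mathbb E\,g(S)\ge(1-\epsilon)G(z)$ for every non-negative submodular $g$. For $0\le x\le z$, *thinning $S$ from $z$ to $x$* means replacing $S$ by $S\cap R(x/z)$, with a fresh sample and the convention $0/0=0$.

**Lemma 2.** *If $S$ $\epsilon$-dominates $z$, then the thinned set $\epsilon$-dominates $x$.*

**Proof:** The function $S\mapsto\mathbb E\,g(S\cap R(x/z))$ is non-negative and submodular. Its multilinear extension at $z$ equals $G(x)$. $\square$

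## 3 The TwinSwap Algorithm

In this section, the matroid is base-orderable. TwinSwap first chooses the union $U$ of the $\ell$ sets, and then shuffles the elements of $U$ among them. A *flip* either moves one element from one set to another or exchanges two elements between two sets. Lemma 4 below supplies the list of flips used in each step. All lists in this paper are built with a fixed tie-breaking rule, so they depend only on the current tuple.

> **Algorithm 1: TwinSwap**
> 1. Compute $y$ by Lemma 1 with $s=1$.
> 2. Swap-round $\ell y$ in the union matroid to a set $U$, and partition $U$ into $S_1,\dots,S_\ell\in\mathcal I$.
> 3. Repeat a Poisson number of times, with mean $n\ln(n/\epsilon)$: build the list of Lemma 4, pad it with idle moves to length $n\ell$, and execute a uniformly random entry.
> 4. Thin each $S_i$ from $y$ to $1-e^{-y}$, and return the sets.

To analyze Line 3, we look at one set at a time and isolate the property of the walk that matters.

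**Definition 2.** Consider a finite Markov chain in which every state determines a set $S\subseteq\mathcal N$. For $\lambda>0$ and $z\in[0,1]^{\mathcal N}$, we call $S$ *$(\lambda,z)$-balanced* if the following hold for a step from any state:

1. At most one element is inserted into $S$, and at most one is deleted.
2. Each $u\notin S$ is inserted with probability $\lambda z_u$.
3. Each $u\in S$ is deleted with probability $\lambda(1-z_u)$.

Intuitively, each element is resampled from $z$ at rate $\lambda$. The only dependence is that an insertion may coincide with a deletion, and this can only help a submodular function.

**Lemma 3.** *Let $S$ be $(\lambda,z)$-balanced. From any initial state, after a Poisson number of steps with mean $\tau=\lambda^{-1}\ln(n/\epsilon)$, the set $S$ $\epsilon$-dominates $z$.*

**Proof:** Perform the steps at the times of a rate-one Poisson process on $[0,\tau]$. Let $S^t$ be the set at time $t$, and put
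$$\mu_t=e^{-\lambda(\tau-t)},\qquad X^t=\mu_t\mathbf 1_{S^t}+(1-\mu_t)z.$$
Fix a non-negative submodular $g$. Let $\Delta$ be the change in $\mathbf 1_{S^t}$ caused by one further step. Since the chain is finite, its forward equation gives
$$\frac d{dt}\mathbb E\,G(X^t)=\mathbb E\Big[\lambda\mu_t\langle\nabla G(X^t),\mathbf 1_{S^t}-z\rangle+G(X^t+\mu_t\Delta)-G(X^t)\Big].\tag2$$
If the step inserts $v$ and deletes $u$, then multilinearity gives
$$G(X^t+\mu_t\Delta)-G(X^t)=\mu_t\langle\nabla G(X^t),\Delta\rangle-\mu_t^2\,\partial_u\partial_vG(X^t)\ge\mu_t\langle\nabla G(X^t),\Delta\rangle.$$
If the step changes at most one element, the same bound holds with equality. Given the current state, the mean of $\Delta$ is $\lambda(z-\mathbf 1_{S^t})$. Hence (2) is non-negative, and $\mathbb E\,g(S^\tau)=\mathbb E\,G(X^\tau)\ge G(X^0)$.

To sample $R(X^0)$, each coordinate may independently follow $S^0$ with probability $\mu_0=\epsilon/n$ and follow $R(z)$ otherwise. As $g\ge0$, we get $G(X^0)\ge(1-\epsilon/n)^nG(z)\ge(1-\epsilon)G(z)$. $\square$

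**Lemma 4.** *Let $S_1,\dots,S_\ell$ be disjoint independent sets of a base-orderable matroid, with union $U$. One can efficiently build a list of flips, each preserving independence, such that for every $i$ and every $u\in U\setminus S_i$, exactly one flip puts $u$ into $S_i$.*

**Proof:** For each pair $i<j$, extend $S_i,S_j$ to bases $A,B$, and take the bijection $\sigma$ from the definition of base-orderability. Whenever $u\in S_i\setminus B$ and $\sigma(u)\in S_j$, list the exchange of $u$ and $\sigma(u)$. Both resulting sets are contained in bases.

For any other $u\in S_i$, the set $S_j+u$ is contained in $B$ or in $B-\sigma(u)+u$, so we list the move of $u$ to $S_j$. The remaining elements of $S_j$ are treated symmetrically. $\square$

We can now bound the performance of TwinSwap.

**Theorem 1.** *For every $\ell\ge2$ and every base-orderable matroid, TwinSwap is efficient and has approximation ratio $\rho_\ell-2\epsilon$.*

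**Proof:** The vector $\ell y$ is the average of the indicator vectors of the sets $\bigcup_iZ_i^k$, so Line 2 is valid. Condition on $U$. The list of Lemma 4 has at most $n(\ell-1)$ entries. Each $u\in U\setminus S_i$ enters $S_i$ in one entry, and each $u\in S_i$ leaves it in $\ell-1$ entries. Thus $S_i$ is $(1/n,\mathbf 1_U/\ell)$-balanced. By Lemma 3, it $\epsilon$-dominates $\mathbf 1_U/\ell$ after Line 3.

For submodular $g$, the function $U\mapsto G(\mathbf 1_U/\ell)$ is submodular, with multilinear extension $x\mapsto G(x/\ell)$. Fact 2 gives $\mathbb E\,G(\mathbf 1_U/\ell)\ge G(y)$. So, conditioned only on $y$, each $S_i$ $\epsilon$-dominates $y$. Since $1-e^{-y}\le y$, Lemmas 1 and 2 show that the output has expected value at least
$$(1-\epsilon)\,\ell\,\mathbb E\,F(1-e^{-y})\ge(\rho_\ell-2\epsilon)\mathrm{OPT}.\qquad\square$$

This lossless rounding of $y$ does not exist in every matroid. Take the graphic matroid of $K_4$, with $\ell=2$ and $y\equiv1/2$. Let $g(S)$ be $|S|$ plus the number of perfect matchings that meet $S$. Then $2G(y)=10.5$. If two disjoint forests use all six edges, both are Hamiltonian paths, and their total value is $10$. If they use at most five edges, their total value is at most $10$, because $g(S)\le2|S|$.

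## 4 The TwinRelay Algorithm

For an arbitrary matroid, we replace flips by longer moves built from the one-sided exchanges of Fact 3. The construction allows every set to have its own matroid, so we present it in that generality.

Let $(\mathcal N,\mathcal I_1),\dots,(\mathcal N,\mathcal I_m)$ be matroids. For each $i$, we are given sets $B_{i,1},\dots,B_{i,D}\in\mathcal I_i$. Let $\nu_i(u)$ be the number of these sets that contain $u$, and let $y_i=\nu_i/D$. We assume that, for a positive integer $h\le D$,
$$\sum\nolimits_j\nu_j(u)\le D\quad\text{and}\quad\nu_i(u)\le h\qquad\text{for all }u,i.\tag3$$
Thus $(y_i)$ is a fractional allocation with shares at most $\eta=h/D$. A *state* is a tuple of disjoint sets $S_i\in\mathcal I_i$. If $u\in S_j$, we call $j$ the *owner* of $u$.

**Definition 3.** Fix a state, and let $\pi_{i,d}$ be the map of Fact 3 for $A=S_i$ and $B=B_{i,d}$. A *request* is a triple $(v,i,d)$ with $v\in B_{i,d}\setminus S_i$. It *moves* $v$, has *target* $i$, and *evicts* $\pi_{i,d}(v)$. A *relay* is a non-empty sequence of requests such that:

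1. Every request except the last evicts the element moved by the next request.
2. The targets are distinct from one another and from the owner, if any, of the first element moved.

To *execute* a relay, delete the first moved element from its owner's set, if it has an owner. Then, for each request $(v,i,d)$ of the relay, replace $S_i$ by $S_i-\pi_{i,d}(v)+v$.

By Condition 2, each set undergoes at most one insertion and one deletion, and it stays independent. The moved elements are distinct, and each leaves its previous set, so the sets stay disjoint.

We want to serve all requests equally often. Executing them separately could delete an element twice as often as it should be deleted, once for being moved and once for being evicted. Inside a relay, these two events are a single deletion. The next lemma shows that most of them can be merged.

**Lemma 5.** *Let $L\ge1$ be an integer, and put $\Lambda=(L+1)D+hL(L-1)/2$. For every state, one can build in polynomial time a list of at most $nLD$ relays such that, for every $i$:*

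1. *Each $u\notin S_i$ is inserted into $S_i$ by exactly $L\nu_i(u)$ relays.*
2. *Each $u\in S_i$ is deleted from $S_i$ by at most $\Lambda-L\nu_i(u)$ relays.*

**Proof:** For an element $u$ with owner $j$, let $c(u)=D-\nu_j(u)$. By (3), at most $c(u)$ requests move $u$. At most $h$ of them have any given target, and none has target $j$. Also, at most $c(u)$ requests evict $u$. Indeed, such a request has target $j$, and there is at most one for each $d$ with $u\notin B_{j,d}$.

We build the list in $L$ rounds, each using one fresh copy of every request. In round 1, every copy starts its own relay. In round $k+1$, for $1\le k<L$, we consider two collections for each owned element $u$:

- $P_k(u)$ consists of the relays whose last request is a round-$k$ copy that evicts $u$.
- $Q_k(u)$ consists of the round-$(k+1)$ copies of the requests that move $u$.

Both have size at most $c(u)$. Call a relay in $P_k(u)$ and a request in $Q_k(u)$ *compatible* if appending the request gives a relay. Choose a maximal matching of compatible pairs, and append accordingly. Every round-$(k+1)$ copy that is not appended starts a new relay.

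Each copy lies in exactly one relay, and a relay has at most one request with target $i$. This proves Property 1. There are at most $nD$ requests by (3), which bounds the length of the list.

For Property 2, fix $u\in S_j$. Let $N_k$ be the number of final relays that contain a member of $P_k(u)$ or of $Q_k(u)$. We claim that
$$N_k\le c(u)+kh.\tag4$$
If all of $P_k(u)$ is matched, then $N_k\le|Q_k(u)|\le c(u)$. Otherwise, take an unmatched relay in $P_k(u)$. It has at most $k$ requests, so it involves at most $k+1$ sets, one of which is $S_j$. It is therefore incompatible with at most $kh$ members of $Q_k(u)$. By maximality, all other members of $Q_k(u)$ are matched. Hence $N_k\le|P_k(u)|+kh$, which proves (4).

A relay that deletes $u$ either evicts $u$ or begins by moving $u$. It is counted by some $N_k$, unless it moves $u$ in round 1 or evicts $u$ in round $L$. Each exception accounts for at most $c(u)$ relays. So the number of relays deleting $u$ is at most
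$$2c(u)+\sum_{k=1}^{L-1}\big(c(u)+kh\big)=\Lambda-(L+1)\nu_j(u)\le\Lambda-L\nu_j(u).\qquad\square$$

Lemmas 3 and 5 together give the rounding theorem.

**Theorem 2.** *Assume (3). For an integer $L\ge1$, let*
$$s(L)=\Big(1+\frac1L+\frac{\eta(L-1)}2\Big)^{-1}.$$
*In expected time polynomial in $n,m,D,L$ and $\log(1/\epsilon)$, and without value queries, one can sample disjoint sets $S_i\in\mathcal I_i$ such that every $S_i$ $\epsilon$-dominates $s(L)y_i$. For $L=\lceil\sqrt{2/\eta}\,\rceil$, we have $s(L)\ge1/(1+\sqrt{2\eta})$.*

**Proof:** We define a Markov chain on states, starting from the empty sets. In each step, build the list of Lemma 5. For every $i$ and $u\in S_i$, add moves that only delete $u$, until exactly $\Lambda-L\nu_i(u)$ entries delete it. The list now has at most $nLD+n\Lambda\le2n\Lambda$ entries. Pad it with idle moves to length $2n\Lambda$, and execute a uniformly random entry.

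Each $S_i$ is $(\lambda,z)$-balanced with $\lambda=1/(2n)$ and $z=L\nu_i/\Lambda=s(L)y_i$. By Lemma 3, a Poisson number of steps with mean $2n\ln(n/\epsilon)$ suffices. For the stated $L$, both $1/L$ and $\eta(L-1)/2$ are at most $\sqrt{\eta/2}$. $\square$

For DSM, take $m=\ell$ and give every index $i$ the same list, consisting of the $D=\ell T$ sets $Z^k_j$ from Lemma 1. Each element lies in at most $T$ of them. So (3) holds with $h=T$, and we have $y_i=y$ and $\eta=1/\ell$.

When $\ell$ is small, a simpler rounding is better. Let
$$\varphi(a)=\frac{1-(1-a)^\ell}{\ell},\qquad p_\ell=1-\varphi(1/\ell),\qquad s^{\rm ind}=-\ell\ln p_\ell.$$

**Lemma 6.** *Swap-round $y$ independently $\ell$ times. Give every sampled element to a uniformly random one of the samples containing it. Each resulting set $0$-dominates $\varphi(y)$. Moreover, $s^{\rm ind}\le1$, and $\varphi(a)\ge1-e^{-s^{\rm ind}a}$ for all $a\in[0,1/\ell]$.*

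The proof is in Appendix A. TwinRelay uses whichever rounding permits the larger value of $s$.

> **Algorithm 2: TwinRelay**
> 1. With $\eta=1/\ell$, choose $L\in[\ell]$ maximizing $s(L)$, and set $s_\ell=\max\{s(L),s^{\rm ind}\}$.
> 2. Compute $y$ by Lemma 1 with $s=s_\ell$.
> 3. If $s_\ell=s(L)$, round by Theorem 2 and set $z=s_\ell y$. Otherwise, round by Lemma 6 and set $z=\varphi(y)$.
> 4. Thin each set from $z$ to $1-e^{-s_\ell y}$, and return the sets.

**Theorem 3.** *For every $\ell\ge2$ and every matroid, TwinRelay is efficient and has approximation ratio $\rho_\ell(s_\ell)-2\epsilon$, where*
$$\rho_\ell(s_\ell)\ge\Big(1-\frac1e\Big)\frac{1-1/\ell}{1+\sqrt{2/\ell}}.$$
*In addition, $\rho_2(s_2)\ge15/32$, and $\rho_\ell(s_\ell)>0.473$ for all $\ell\ge3$.*

**Proof:** In both branches, the sets are disjoint and independent, and each $\epsilon$-dominates $z\ge1-e^{-s_\ell y}$. Lemmas 1 and 2 give the ratio.

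By (1) and the concavity of $1-e^{-s}$,
$$\rho_\ell(s)\ge(1-1/\ell)(1-e^{-s})\ge(1-1/\ell)(1-1/e)\,s.$$
Since $\lceil\sqrt{2\ell}\,\rceil\le\ell$, Theorem 2 gives $s_\ell\ge1/(1+\sqrt{2/\ell})$. This proves the first bound.

For small $\ell$, we use $\rho_\ell(s^{\rm ind})=\frac{\ell}{\ell-1}(p_\ell-p_\ell^{\,\ell})$. As $p_2=5/8$, this equals $15/32$ for $\ell=2$. For $\ell=3,4,5,6,7$, it exceeds $0.475,\ 0.475,\ 0.474,\ 0.474,\ 0.473$, respectively. For $\ell\ge8$, we have $s_\ell\ge s(4)\ge16/23$, and hence $\rho_\ell(s_\ell)\ge\rho_8(16/23)>0.477$. $\square$

**Extensions:** The following consequences are proved in Appendix B.

1. *Monotone functions.* TwinRelay has ratio $1-e^{-s_\ell}-2\epsilon$. For small $\epsilon$, this exceeds $1/2$ for every $\ell\ge2$.
2. *A joint constraint.* Suppose that the union of the $\ell$ disjoint sets must be independent, as with the shared seed budget in the viral marketing application of [1]. Then $\rho_\ell-\epsilon$ is achievable for **every** matroid, and this is optimal.
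3. *Welfare with groups of twins.* Suppose that there are any number of groups of $\ell$ agents. The agents of a group share a non-negative submodular utility and a matroid constraint on each agent's bundle. Items may be left unallocated. Then the total utility of disjoint bundles can be approximated within $1-1/e-\mathcal O(\ell^{-1/2})$.

## 5 Hardness of Approximation

In this section, we show that $\rho_\ell$ cannot be improved. We construct a small instance with $\ell$ disjoint solutions of value one, in which symmetric fractional solutions are poor. We then hide the good solutions by Vondrák's method [14].

### 5.1 A Symmetric Instance

Put $\beta=1-1/\ell$ and $\alpha=(\ell-e^\beta)/(\ell-1)$. The inequalities $1+\beta\le e^\beta<1/(1-\beta)=\ell$ give $0<\alpha\le\beta$. For a positive integer $K$, let
$$X=\{a_j:j\in[\ell]\}\cup\{b_{j,c,d}:j\in[\ell],\ c,d\in[K]\}.$$
For $S\subseteq X$, let $A=\{j:a_j\in S\}$ and $J_c=\{j:b_{j,c,d}\in S\text{ for some }d\}$. Define
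$$\psi(A,J)=\frac{|\{i\in[\ell]\setminus A:\ J\setminus\{i\}\ne\emptyset\}|}{\ell-1},\qquad f_0(S)=(1-\alpha)\psi(A,A)+\frac\alpha K\sum_{c=1}^K\psi(A,J_c).$$
The function $f_0$ is a non-negative combination of terms $\mathbf 1[a_i\notin S]\cdot\mathbf 1[S\cap Y\neq\emptyset]$ with $a_i\notin Y$. Each such term is submodular, so $f_0$ is submodular. Also, $0\le f_0\le2$. The sets
$$P_j=\{a_j\}\cup\{b_{j,c,1}:c\in[K]\},\qquad j\in[\ell],$$
are disjoint, have size $K+1$, and have value one.

Let $\Gamma$ be the group that permutes each of the three indices $j,c,d$. It preserves $f_0$, and its two orbits are the $a$-elements and the $b$-elements. Let $\bar x$ be the average of $x$ over $\Gamma$, and let $F_0$ be the multilinear extension of $f_0$.

**Lemma 7.** *There is a non-negative, increasing, concave function $\Psi$ on $[0,\infty)$ with $\Psi(1)=\rho_\ell$, such that $F_0(\bar x)\le\Psi(\|x\|_1/K)+1/K$ for all $x\in[0,1]^X$.*

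**Proof:** Let $\bar x$ equal $1-p$ on the $a$-elements and $q$ on the $b$-elements. Put $t=\ell Kq\le\|x\|_1/K$ and $k=(\ell-1)K$, so that $kq=\beta t$. Then
$$F_0(\bar x)=\frac p\beta\Big[(1-\alpha)(1-p^{\ell-1})+\alpha\big(1-(1-q)^k\big)\Big].$$
From $e^q(1-q)\ge1-q^2$, we get $(1-q)^k\ge e^{-kq}(1-kq^2)\ge e^{-kq}-1/k$. Write $C(t)=1-\alpha e^{-\beta t}$. As $\alpha\le\beta$,
$$F_0(\bar x)\le\frac{pC(t)-(1-\alpha)p^\ell}{\beta}+\frac1K.$$
Over $p\ge0$, the first term is maximized when $p^{\ell-1}=C(t)/(\ell(1-\alpha))$. Its value there is $pC(t)$, which equals
$$\Psi(t):=\big(\ell(1-\alpha)\big)^{-1/(\ell-1)}\,C(t)^{1/\beta}.$$
At $t=1$, the definition of $\alpha$ gives $C(1)=(1-e^{-\beta})/\beta$, and the maximizer is $p=e^{-1/\ell}$. Hence $\Psi(1)=\rho_\ell$.

Finally, $\Psi'(t)$ is a positive constant times $\omega(1-\omega)^{1/\beta-1}$, where $\omega=\alpha e^{-\beta t}$. This expression is positive and increases with $\omega$ on $(0,\beta]$. Since $\omega\le\beta$ and $\omega$ decreases with $t$, the function $\Psi$ is increasing and concave. $\square$

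### 5.2 The Query Lower Bound

We use the following consequence of [14, Lemmas 3.1 and 3.2].

**Fact 4.** Let $f_0:2^X\to\mathbb R_{\ge0}$ be submodular and invariant under a permutation group. For every $\epsilon'>0$, there are $\delta>0$ and $\hat F:[0,1]^X\to\mathbb R_{\ge0}$ with these properties:

1. $|\hat F(x)-F_0(x)|\le\epsilon'$ for all $x$.
2. $\hat F(x)=\hat F(\bar x)$ whenever $\|x-\bar x\|_2^2\le\delta$.
3. For every $M$, both $\hat F(x)$ and $\hat F(\bar x)$ are submodular functions of $S\subseteq[M]\times X$, where $x_v=|S\cap([M]\times\{v\})|/M$.

**Theorem 4.** *Fix $\ell\ge2$ and $\epsilon>0$. Any randomized algorithm with ratio $\rho_\ell+\epsilon$ for DSM on uniform matroids makes $2^{\Omega(n)}$ value queries in the worst case. This holds even if the algorithm may return any $\ell$ sets of total size at most $\ell r$, where $r$ is the rank.*

**Proof:** We may assume $\epsilon\le1/3$. Take $K=\lceil8/\epsilon\rceil$ and apply Fact 4 with $\epsilon'=1/K$. Let $\mathcal N=[M]\times X$ and $r=M(K+1)$. Draw $\sigma_1,\dots,\sigma_M\in\Gamma$ independently and uniformly, and set
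$$\xi(S)_v=\frac{|\{k\in[M]:(k,\sigma_k(v))\in S\}|}{M},\qquad f(S)=\hat F(\xi(S)),\qquad\bar f(S)=\hat F\big(\overline{\xi(S)}\big).$$
Both functions are non-negative and submodular, and $\bar f$ does not depend on the permutations. The sets $\{(k,\sigma_k(v)):k\in[M],\ v\in P_j\}$ form a feasible solution, so $\mathrm{OPT}\ge\ell(1-1/K)$ for $f$.

For fixed $S$, each coordinate of $\xi(S)$ is an average of $M$ independent indicators, and $\mathbb E\,\xi(S)=\overline{\xi(S)}$. By Hoeffding's inequality and Property 2,
$$\Pr[f(S)\ne\bar f(S)]\le\gamma:=2|X|e^{-2M\delta/|X|}.$$

Consider an algorithm making at most $Q$ queries. Fix its random choices and run it on $\bar f$. Its queries and its outputs $S_1,\dots,S_\ell$ are then fixed sets. With probability at least $1-(Q+\ell)\gamma$, the functions $f$ and $\bar f$ agree on all of them, and the run on $f$ is identical. In that case, since $\|\xi(S)\|_1=|S|/M$, Lemma 7 and concavity give
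$$\frac1\ell\sum_if(S_i)\le\frac1\ell\sum_i\Psi\Big(\frac{|S_i|}{MK}\Big)+\frac2K\le\Psi\Big(1+\frac1K\Big)+\frac2K\le\rho_\ell+\frac3K.$$
Otherwise, the average value is at most $3$. Averaging over all random choices, a ratio of $\rho_\ell+\epsilon$ requires
$$(\rho_\ell+\epsilon)(1-1/K)\le\rho_\ell+3/K+3(Q+\ell)\gamma.$$
Hence $(Q+\ell)\gamma\ge\epsilon/6$. Since $n=M|X|$, and $|X|$ and $\delta$ do not depend on $M$, we get $Q=2^{\Omega(n)}$. $\square$

## 6 Conclusion and Discussion

We have determined the optimal ratio $\rho_\ell$ for choosing $\ell\ge2$ disjoint independent sets in a base-orderable matroid. For arbitrary matroids, we have shown that the optimal ratio tends to $1-1/e$, even for non-monotone functions. The rounding behind this result uses no value queries, and its loss does not depend on the size of the ground set or on the ranks.

We have not determined the exact ratio for arbitrary matroids and fixed $\ell$. For two sets, it lies between $15/32=0.46875$ and $\rho_2\approx0.4773$. For large $\ell$, its distance from $1-1/e$ is $\Omega(1/\ell)$ and $\mathcal O(1/\sqrt\ell)$. The $K_4$ example rules out lossless rounding of $y$, but rounding the smaller vector $1-e^{-y}$ would suffice to close the gap. It is also open whether these ratios can be reached deterministically in nearly linear time, as the ratio $1/4-\epsilon$ is in [1].

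## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

Let $(O_1,\dots,O_\ell)$ be an optimal tuple in $\mathcal F$, and write $\mathrm{OPT}$ for its value. The empty set and all singletons have value at most $\mathrm{OPT}$. By subadditivity, $0\le f\le B:=n\,\mathrm{OPT}$. Put
$$T=\lceil2n^3/\epsilon\rceil,\qquad\theta=1-e^{-s/(\ell T)}\le\frac1{\ell T},\qquad x^0=0.$$

In step $k=0,\dots,T-1$, consider the weights
$$w_u=F(x^k\vee\mathbf 1_{\{u\}})-F(x^k)=(1-x^k_u)\,\partial_uF(x^k).$$
Estimate each by an average $\hat w_u$ of $T^2$ samples, so that $\mathbb E|\hat w_u-w_u|\le B/T$. Let $Z^{k+1}\in\mathcal F$ maximize the estimated weight, and let $V$ be the union of its sets. Set $x_u^{k+1}=x_u^k+\theta(1-x_u^k)$ for $u\in V$, and leave the other coordinates unchanged. Then $\|x^k\|_\infty\le1-(1-\theta)^k$ and $x^T=1-e^{-sy}$.

The second partial derivatives of $F$ have absolute value at most $2B$, so
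$$F(x^{k+1})-F(x^k)\ge\theta\,w(V)-Bn^2\theta^2.$$
Since the $O_j$ are disjoint, the choice of $Z^{k+1}$ gives $w(V)\ge\sum_jw(O_j)-\sum_u|\hat w_u-w_u|$. Submodularity and Fact 1 give
$$\sum_jw(O_j)\ge\sum_j\big(F(x^k\vee\mathbf 1_{O_j})-F(x^k)\big)\ge(1-\theta)^k\,\mathrm{OPT}-\ell F(x^k).$$
Thus $W_k=\ell\,\mathbb E\,F(x^k)$ satisfies
$$W_{k+1}\ge(1-\ell\theta)W_k+\ell\theta(1-\theta)^k\,\mathrm{OPT}-\frac{2n^3}{T^2}\mathrm{OPT}.\tag5$$
As $W_0\ge0$ and $0\le\ell\theta\le1$, induction yields
$$W_k\ge\Big[\frac\ell{\ell-1}\big((1-\theta)^k-(1-\ell\theta)^k\big)-\frac{2kn^3}{T^2}\Big]\mathrm{OPT}.$$
Now $(1-\theta)^T=e^{-s/\ell}$ and $(1-\ell\theta)^T\le(1-\theta)^{\ell T}=e^{-s}$. Therefore $W_T\ge(\rho_\ell(s)-\epsilon)\mathrm{OPT}$.

If $f$ is monotone, the factor $(1-\theta)^k$ in (5) can be replaced by $1$. The recurrence then gives $W_T\ge(1-e^{-s}-\epsilon)\mathrm{OPT}$. $\square$

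### A.2 Proof of Lemma 6

Let $U_1,\dots,U_\ell$ be the samples. For each element, independently draw a uniformly random order of $[\ell]$, and give the element to the first sample in that order that contains it. Condition on these orders and fix $i$. Let $E_j$ be the set of elements whose order places $j$ before $i$. Then
$$S_i=U_i\setminus\bigcup_{j\ne i}(U_j\cap E_j).$$

Let $g$ be submodular. With the other samples fixed, $g(S_i)$ is a submodular function of any one sample. Indeed, it has the form $g(U_i\cap C)$ or $g(C\setminus(U_j\cap E_j))$ for a fixed set $C$. By independence and Fact 2, we can replace the samples one at a time by independent copies of $R(y)$ without increasing $\mathbb E\,g(S_i)$. After these replacements, and after averaging over the orders, each element $u$ belongs to $S_i$ independently. By symmetry, it does so with probability $\varphi(y_u)$. Hence the original set satisfies $\mathbb E\,g(S_i)\ge G(\varphi(y))$.

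For the remaining claims, let $\chi=1-\varphi$ and $p=1-a$. Then
$$\chi\chi''-(\chi')^2=\frac{p^{\ell-2}}{\ell}\big((\ell-1)^2-p^\ell\big)\ge0,$$
so $-\ln\chi$ is concave. It vanishes at $0$ and has derivative $1$ there. Its chord on $[0,1/\ell]$ has slope $s^{\rm ind}$. Thus $s^{\rm ind}\le1$, and $-\ln\chi(a)\ge s^{\rm ind}a$ on that interval. $\square$

## Appendix B: Extensions

### B.1 Monotone Functions

Using the monotone part of Lemma 1 in Theorem 3 gives the ratio $1-e^{-s_\ell}-2\epsilon$. For $\ell=2,\dots,7$, we have $1-e^{-s_\ell}\ge1-p_\ell^{\,\ell}$, and these values exceed $0.609,\ 0.551,\ 0.527,\ 0.514,\ 0.505,\ 0.50005$, respectively. For $\ell\ge8$, we have $s_\ell\ge16/23>\ln2$. $\square$

### B.2 A Joint Constraint

Apply Lemma 1 with $s=1$ to the family of disjoint tuples whose union is independent. Weights are maximized greedily in the matroid itself, and $\ell y$ is an average of independent sets. Swap-round $\ell y$ to an independent set $U$, and assign each element of $U$ independently to a uniformly random $S_i$.

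For every submodular $g$, Fact 2 gives $\mathbb E\,g(S_i)=\mathbb E\,G(\mathbf 1_U/\ell)\ge G(y)$. Thinning from $y$ to $1-e^{-y}$ therefore gives the ratio $\rho_\ell-\epsilon$.

For optimality, use the instances of Theorem 4 with the joint constraint $|\bigcup_iS_i|\le\ell r$. The hidden solution is feasible, and the bound in that proof applies to every feasible output. $\square$

### B.3 Welfare with Groups of Twins

Let group $j$ have utility $f_j$ and matroid $\mathcal I_j$. On the ground set $\{(u,j):\{u\}\in\mathcal I_j\}$, define the non-negative submodular function
$$f(S)=\sum_jf_j(\{u:(u,j)\in S\}).$$
Encode a feasible allocation by the tuple $(Z_1,\dots,Z_\ell)$ in which $(u,j)\in Z_i$ exactly when the $i$-th agent of group $j$ receives $u$. Its welfare is $\sum_if(Z_i)$. Maximizing a weight over these tuples is a weighted matroid intersection problem on item–agent pairs. So Lemma 1 applies. We use it with $s=s(L)$, where $\eta=1/\ell$ and $L=\lceil\sqrt{2\ell}\,\rceil$.

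Give every agent of group $j$ the list of all $D=\ell T$ bundles that this group receives in the $T$ resulting allocations. Each allocation uses an item at most once. An item therefore occurs at most $T$ times in any one list, and at most $\ell T$ times in all the agents' lists together. This is (3) with $h=T$.

Theorem 2 now gives disjoint feasible bundles in which each bundle of group $j$ $\epsilon$-dominates $s\,y_{(\cdot,j)}$. Thin it to $1-e^{-s\,y_{(\cdot,j)}}$. Summing over all agents, the expected welfare is at least
$$(1-\epsilon)\,\ell\,\mathbb E\,F(1-e^{-sy})\ge(\rho_\ell(s)-2\epsilon)\,\mathrm{OPT}.$$
With $\epsilon=1/\ell$, the estimate in the proof of Theorem 3 shows that this ratio is $1-1/e-\mathcal O(\ell^{-1/2})$. The expected running time is polynomial in the numbers of items and agents. $\square$
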